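\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Gm}{\widetilde{G}}

\title{Optimal Roommate Assignment in Truly Subcubic Time\\ for Arbitrary Compatibility Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients who share a hospital room should be a good fit for each other.
For wards with single and double rooms, Brandt, B\"using and Engelhardt showed that a best choice of roommates can be computed with $\Oh(n^3)$ operations for every scoring function, where $n$ is twice the number of rooms.
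In this paper, we lower this bound to $\Oh(n^{35/12}\log^4 n)=\Oh(n^{2.917})$.
Our algorithm is randomized: it always returns an optimal assignment, and the bound holds in expectation.
The scores may be arbitrary real numbers, and their size does not enter the bound.
The same result holds for minimum-weight perfect matching in general graphs.
To our knowledge, the best weight-independent bound for that problem on dense graphs has been cubic since the 1970s.
\end{abstract}

\section{Introduction}

Most hospital patients share their room, and the choice of roommate affects how they experience their stay.
Brandt, B\"using and Engelhardt~\cite{BBE} therefore added roommate compatibility to the patient-to-room assignment problem.
They measure compatibility by a black-box scoring function and call the task of optimizing it for one day the roommate problem (RMP).
Their main theorem~\cite[Theorem~4]{BBE} states that RMP with $R$ single and double rooms can be solved in $\Oh(n^3)$, where $n=2R$.
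This bound counts arithmetic operations and needs no assumption about the scores.

In this work, we show that an expected number of $\Oh(n^{35/12}\log^4 n)$ operations suffices, again without any assumption about the scores.
On a full ward with double rooms and patients of one sex, RMP is exactly the minimum-weight perfect matching problem (MWPM) on a complete graph.
Hence, the improvement has to come from a faster algorithm for MWPM itself.

For integer scores of moderate size, scaling algorithms are already faster than both bounds.
They determine an optimal dual solution bit by bit, so their runtime grows with the length of the scores.
Our algorithm calls a scaling algorithm at only $\Oh(n^{5/12}\log^2 n)$ orders of magnitude and jumps over all others.
To jump, it solves a sparse relaxation exactly.
The error of this relaxation is governed by the next order of magnitude at which the structure of the dual solution changes substantially.
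We show that there are few such changes and that the relaxation can be re-optimized cheaply after each of them.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:def} fixes the problem and the model of computation.
In Section~\ref{sec:compl}, we develop the algorithm in a series of lemmas that lead to Theorems~\ref{thm:mwpm} and~\ref{thm:rmp}.
Section~\ref{sec:concl} closes with open questions.

\section{Literature}\label{sec:lit}

Patient-to-room assignment goes back to Demeester et al.~\cite{Dem}.
Feasibility and single-room requests are analysed combinatorially in~\cite{BBE0}, and RMP is introduced in~\cite{BBE}.

Edmonds~\cite{Edm} gave the first polynomial algorithm for MWPM in general graphs.
Gabow~\cite{Gab74} and Lawler~\cite{Law} implemented it in $\Oh(n^3)$.
For graphs with $m$ edges, Gabow~\cite{Gab18} obtained $\Oh(n(m+n\log n))$.
This is the best weight-independent bound that we know of, and it is cubic on the dense graphs arising from RMP.

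The faster algorithms restrict the weights.
For integers of absolute value at most $W$, Duan, Pettie and Su~\cite{DPS} achieve $\Oh(m\sqrt n\log(nW))$, improving on Gabow and Tarjan~\cite{GT}.
On dense graphs, this is better than our bound as long as $\log W$ is at most about $n^{5/12}$.
The algebraic algorithm of Cygan, Gabow and Sankowski~\cite{CGS} depends linearly on $W$, and the quantum algorithm of Mirsohi, Irani and Goodrich~\cite{MIG} depends on $\log W$.
In 2026, the unweighted problem was solved in time $n^{2+o(1)}$ by Li, Li and Zhang~\cite{LLZ} and in time $(n+m)^{1+o(1)}$ in~\cite{OAI}.
For real weights, even negative-cycle detection, a special case of bipartite MWPM, had no truly subcubic algorithm before the work of Fineman~\cite{Fin}.

Several of our tools have a history.
Rounding reduced costs in order to learn part of the optimal structure is due to Tardos~\cite{Tar}.
Orlin~\cite{Orl} combines contraction with the skipping of idle scales.
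The canonical dual solution in Lemma~\ref{lem:canon} and its description by threshold graphs are essentially those of~\cite{CGS}.
Re-optimizing a matching after a local change was studied by Weber~\cite{Web}.
Our labels use a random order in the same way as Cohen's least-element lists~\cite{Coh}.
Feder and Motwani~\cite{FM} speed up matching algorithms by compressing complete bipartite subgraphs, and our gadget for this purpose is a variant of the network of Clos~\cite{Clos}.
The new part is the relaxation in Section~\ref{sec:model} together with its analysis.

\section{Problem Definition}\label{sec:def}

\begin{definition}[RMP~\cite{BBE}]
We are given $P$ patients, each female or male, and $R$ rooms with capacities $c_r\in\{1,2\}$.
Every set $S$ of at most two patients has a score $w(S)\in\mathbb R$.
The task is to partition the patients into possibly empty single-sex sets $S_r$ with $|S_r|\le c_r$ so that $\sum_r w(S_r)$ is minimal.
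\end{definition}

We assume that the instance is feasible.
Reading a score, adding, subtracting or comparing two numbers, and multiplying or dividing a number by an integer of polynomial size each count as one operation.
So do the usual operations on integers with $\Oh(\log n)$ bits, including drawing one at random.

We recall the reduction to MWPM from~\cite{BBE}.
Let $R_2$ be the number of double rooms and $\alpha:=\max\{P-2R_2,0\}$.
Take one vertex per patient and $2R-P$ auxiliary vertices, and mark $\alpha$ of the latter.
Join patients $p,p'$ of the same sex with weight $w(\{p,p'\})$.
Join every patient $p$ to every auxiliary vertex with weight $w(\{p\})$, and join unmarked auxiliary vertices to each other with weight $w(\emptyset)$.
A choice of $\beta$ roommate pairs is the set of patient--patient edges of a perfect matching if and only if $\alpha\le P-2\beta\le 2R-P$.
This is equivalent to $\beta\le R_2$ and $P-\beta\le R$, which says that the pairs and the remaining patients fit into the rooms.
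The weight of the matching is the total score.

It is convenient to solve a slightly more general problem.
A graph $H$ is \emph{factor-critical} if $H-v$ has a perfect matching for every vertex $v$.
We then write
\[
\mu_H(v):=\text{the minimum weight of a perfect matching of } H-v .
\]
Given an instance of MWPM, we insert all missing edges with weight $1+2\sum_e|w(e)|$ and add one further vertex whose edges have weight $0$.
From now on, $G$ is therefore a complete graph on a set $V$ of odd size $n$ with real edge weights $w$.
For an odd set $B\subseteq V$, we abbreviate $\mu_B:=\mu_{G[B]}$.
Our goal is to compute $\mu_V(v)$ for all $v\in V$.
An optimal matching is recovered from these values at the end.

\section{Complexity}\label{sec:compl}

We first collect what we need about dual solutions and describe the part of the optimal dual solution that can be seen at a given precision.
We then construct the relaxation, bound its error, and show how to keep it solved.

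\subsection{Dual solutions}

A \emph{dual} of a weighted graph $H=(U,E)$ consists of numbers $y_v$ for $v\in U$, a laminar family $\B$ of odd sets with at least three elements, and numbers $z_B$ for $B\in\B$, where $z_B\ge0$ unless $B=U$.
We put
\[
z(uv):=\sum_{B\ni u,v}z_B,\qquad s(uv):=w(uv)-y_u-y_v+z(uv),
\]
and require that the \emph{slack} $s$ is nonnegative on every edge.
For a matching $N$, let $\df_B(N)\ge0$ be $(|B|-1)/2$ minus the number of edges of $N$ inside $B$.
Every perfect matching $N$ of $H-v$ satisfies
\begin{equation}\label{eq:gap}
w(N)=C-y_v+s(N)+\sum_{B\in\B\setminus\{U\}}z_B\df_B(N),
\qquad C:=\sum_{u\in U}y_u-\sum_{B\in\B}z_B\frac{|B|-1}{2}.
\end{equation}

A \emph{state} is a matching $M$ together with a dual as maintained by Edmonds' algorithm.
That is, $z\ge0$, the sets in $\B$ are nested blossoms of $M$, and the slack is zero on the \emph{support}, which consists of $M$ and the odd cycles that define the blossoms.
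The support has $\Oh(|U|)$ edges.
It connects every blossom $B$, and for every $v\in B$ it contains a perfect matching $N$ of $H[B]-v$ with $\df_{B'}(N)=0$ for all blossoms $B'\subseteq B$.
We use two known results.

\begin{fact}[Edmonds' search~\cite{Edm,Gab18}]\label{fact:search}
Starting from any state, one search takes $\Oh(|E|+|U|\log|U|)$ operations for real weights.
If $M$ does not have maximum cardinality, the search yields a state with a larger matching.
If $M$ misses exactly one vertex, the search runs out of events and yields a state with the following properties.
Every vertex $v$ for which $H-v$ has a perfect matching is outer, and adjacent outer vertices lie in a common blossom.
\end{fact}

In the second case, switching along the alternating path to an outer vertex $v$ gives a perfect matching of $H-v$ with zero slack and zero deficits.
Hence, $\mu_H(v)=C-y_v$ by~\eqref{eq:gap}.

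\begin{fact}[{\cite[Property~2 and Section~3]{DPS}}]\label{fact:dps}
Let a graph on $\nu$ vertices have a perfect matching and weights in $\{0,\dots,W\}$, and multiply these weights by $\nu+2$.
In $\Oh(\nu^{5/2}\log(\nu W))$ time, one can compute a perfect matching, blossoms and values $y,z$ that form a state after each multiplied weight is changed by at most $2$.
The matching has minimum weight.
\end{fact}

\begin{lemma}\label{lem:int}
Let $H$ be factor-critical with at most $n$ vertices and integer weights of absolute value $n^{\Oh(1)}$.
Then $\mu_H$ can be computed in $\Oh(n^{5/2}\log n)$.
\end{lemma}

\begin{proof}
Adding a constant makes the weights nonnegative and shifts $\mu_H$ by a known amount.
Choose a vertex $u$, let $\nu$ be the number of vertices of $H-u$, and apply Fact~\ref{fact:dps} to $H-u$ with doubled weights.
Insert $u$ as an unmatched vertex, with its weights multiplied by $2(\nu+2)$ and with $y_u$ so small that all slacks are nonnegative.
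One search gives the values $\mu$ for the changed weights.
They differ from $2(\nu+2)\mu_H$ by at most $\nu$, so rounding yields $\mu_H$.
\end{proof}

Optimal duals are not unique in general.
Our probabilistic analysis needs one that depends on the input only.

\begin{lemma}\label{lem:canon}
Every factor-critical graph $H=(U,E)$ with $|U|\ge3$ has a dual with $y=-\mu_H$, $U\in\B$, and $z_B>0$ for $B\ne U$, such that the following holds for every $B\in\B$.
\begin{enumerate}[i)]
\item For every $v\in B$, some perfect matching of $H[B]-v$ has zero slack and zero deficit in all members of $\B$ inside $B$.
Its weight is $\mu_{H[B]}(v)=C_B-y_v$, where $C_B$ does not depend on $v$.
Every perfect matching $N$ of $H[B]-v$ satisfies $w(N)-s(N)\ge\mu_{H[B]}(v)$.
\item Let $\pi(uv):=y_u+y_v-w(uv)$.
For distinct $u,v\in B$, the value $z(uv)$ is the maximum, over all $u$--$v$ paths in $H[B]$, of the smallest value of $\pi$ on the path.
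\item For $A\subsetneq B$ with $|A|\ge2$, the number
\[
\zeta(A):=\max\Bigl\{0,\ \min_{u,v\in A,\,u\ne v}z(uv)-\max_{u\in A,\,v\in B\setminus A}z(uv)\Bigr\}
\]
equals $z_A$ if $A\in\B$, and $0$ otherwise.
\end{enumerate}
This \emph{canonical dual} is unique and can be computed from $\mu_H$ in $\Oh(|U|^2)$.
\end{lemma}

\begin{proof}
Start with the empty matching, search until one vertex is left unmatched, and search once more.
All vertices are then outer.
Since a factor-critical graph is connected, $U$ is a blossom.
Subtracting $C$ from every $y_v$ and $2C$ from $z_U$ preserves all slacks and gives $y=-\mu_H$.
We discard the blossoms $B\neq U$ with $z_B=0$.

Every perfect matching $N$ of $H[B]-v$ has $w(N)-s(N)=C_B-y_v+\sum_{B'\subsetneq B}z_{B'}\df_{B'}(N)$ for a constant $C_B$.
Together with the matchings in the support, this proves i).

For ii), let $B'\subseteq B$ be the smallest member of $\B$ containing $u$ and $v$.
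Let $B''$ be the largest member of $\B$ with $u\in B''\subsetneq B'$, or $\{u\}$ if there is none.
Every $u$--$v$ path has an edge $e$ leaving $B''$, and $\pi(e)=z(e)-s(e)\le z(uv)$.
Conversely, the support contains a $u$--$v$ path inside $B'$, and its edges have $\pi(e)=z(e)\ge z(uv)$.

For iii), let $B'$ be the smallest member of $\B$ containing $A$.
The minimum in $\zeta(A)$ is the sum of $z$ over all members containing $B'$.
If $A=B'$, the inner maximum is smaller by exactly $z_A$.
Otherwise, a vertex $v\in B'\setminus A$ shows that it is not smaller.

By ii) and iii), $\mu_H$ determines the dual.
The sets with $\zeta(A)>0$ are components of the graphs $\{e:\pi(e)\ge\lambda\}$, and all values can be read off a maximum spanning tree for $\pi$.
\end{proof}

The next lemma reduces the error of a relaxation by a polynomial factor, whatever the magnitude of that error is.

\begin{lemma}\label{lem:refine}
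Let $H$ and $\widetilde H$ be factor-critical graphs on the same set of at least three and at most $n$ vertices.
Suppose that every edge of $H$ occurs in $\widetilde H$ with at most the same weight, and let $\Delta:=\max_v(\mu_H(v)-\mu_{\widetilde H}(v))$.
Given both graphs and $\mu_{\widetilde H}$, we can decide in $\Oh(n^{5/2}\log^2n)$ whether $\Delta=0$.
If $\Delta>0$, we also obtain a number $\varepsilon$ with $0<\varepsilon\le\Delta/n^5$ and all values of $\mu_H$ up to an error of $\varepsilon$.
\end{lemma}

\begin{proof}
The canonical dual of $\widetilde H$ has $C=0$, and it is also a dual of $H$.
Call its slacks in $H$ and its values $z_B$ for proper subsets $B$ the \emph{penalties}.
By~\eqref{eq:gap}, $\mu_H(v)-\mu_{\widetilde H}(v)$ is the minimum of
\begin{equation}\label{eq:pen}
s(N)+\sum_Bz_B\df_B(N)
\end{equation}
over the perfect matchings $N$ of $H-v$.
This is a sum of at most $n^2$ penalties, counted with multiplicity.
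If we replace the penalties by nonnegative integers $s',z'$ of size $n^{\Oh(1)}$, then~\eqref{eq:pen} is, up to a known constant, the weight of $N$ under the edge weights $s'(e)-z'(e)$.
So Lemma~\ref{lem:int} minimizes it for all $v$ at once.

With penalties in $\{0,1\}$, we can thus test for given $\lambda$ whether every $v$ has a matching that incurs only penalties smaller than $\lambda$.
If the test succeeds for every positive penalty $\lambda$, then $\Delta=0$.
Otherwise, binary search finds the largest penalty $\lambda$ for which it fails, and $\lambda\le\Delta\le n^2\lambda$.
Capping all penalties at $n^2\lambda$ does not change the minima.
Now round them down to multiples of $\lambda/n^7$, which takes $\Oh(\log n)$ comparisons each, and apply Lemma~\ref{lem:int} once more.
The error is at most $\varepsilon:=\lambda/n^5$.
\end{proof}

\subsection{Levels of precision}

From now on, $y,\B,z,s$ refer to the canonical dual of $G$, and \emph{blossom} means a member of this family $\B$.
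The algorithm does not know this dual but uncovers it gradually.
Blossoms that have been uncovered are contracted.

Let $X$ and $Y$ be disjoint sets, each a blossom or a single vertex.
We define
\[
w(XY):=\min_{u\in X,\,v\in Y}\bigl(w(uv)+\mu_X(u)+\mu_Y(v)\bigr),\qquad s(XY):=\min_{u\in X,\,v\in Y}s(uv).
\]
By Lemma~\ref{lem:canon}~i), the two expressions being minimized differ by a constant, so the same edge attains both minima.
If $\X$ partitions a blossom $B$ into blossoms and single vertices, then $B/\X$ denotes the complete graph on $\X$ with these weights.

\begin{lemma}\label{lem:contract}
For $u\in X\in\X$, we have $\mu_B(u)=\mu_{B/\X}(X)+\mu_X(u)$.
Deleting edges of positive slack from $B/\X$ leaves it factor-critical and does not change $\mu_{B/\X}$.
Every perfect matching $N$ of $B/\X-X$ satisfies $w(N)-s(N)\ge\mu_{B/\X}(X)$.
\end{lemma}

\begin{proof}
Replace each edge of $N$ by the edge of $G$ attaining the minimum, and fill up each set of $\X$ with a zero-slack matching from Lemma~\ref{lem:canon}~i).
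We obtain a perfect matching of $G[B]-u$ with weight $w(N)+\mu_X(u)$ and slack $s(N)$.
Therefore, $w(N)\ge w(N)-s(N)\ge\mu_B(u)-\mu_X(u)$.

Conversely, the matching from Lemma~\ref{lem:canon}~i) for $B$ and $u$ has no edge leaving $X$ and exactly one edge leaving every other set of $\X$.
These edges form a matching $N$ with $s(N)=0$ and $w(N)\le\mu_B(u)-\mu_X(u)$.
\end{proof}

A blossom is \emph{large} if it has more than $n/2$ vertices, and \emph{small} otherwise.
The large blossoms form a chain.
The \emph{side} of a blossom $B$ is $B$ if $B$ is small and $V\setminus B$ if $B$ is large.
The sides form a laminar family.
With $[\,\cdot\,]$ denoting an indicator, put
\[
\varphi_u:=y_u+\sum_{B\text{ large}}z_B\bigl([u\notin B]-\tfrac12\bigr),\qquad
h(uv):=\sum_{B:\ u,v\text{ in the side of }B}z_B .
\]
The side of $V$ is empty, so $h\ge0$.
The identity $[u,v\in B]=1-[u\notin B]-[v\notin B]+[u,v\in V\setminus B]$ gives $w(uv)=\varphi_u+\varphi_v-h(uv)+s(uv)$.

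If $X$ is a small blossom or a single vertex, then $\varphi_X:=\varphi_u+\mu_X(u)$ is the same for all $u\in X$.
For two disjoint sets $X,Y$ of this kind, $h(XY):=h(uv)$ is the same for all $u\in X$ and $v\in Y$.
Hence,
\begin{equation}\label{eq:sep}
w(XY)=\varphi_X+\varphi_Y-h(XY)+s(XY).
\end{equation}

\begin{definition}[Level]
At \emph{level} $\tau\in[0,\infty]$, a blossom $B$ is \emph{visible} if $z_B>\tau$ or $B=V$.
The \emph{core} $K$ is the smallest visible large blossom.
The \emph{nodes} are the maximal visible small blossoms in $K$ and the remaining single vertices of $K$.
The \emph{parts} are the nodes and the set $V\setminus K$.
The graph $G_\tau$ has the nodes as vertices and contains the edges $XY$ with $s(XY)\le\tau$, weighted by $w(XY)$.
\end{definition}

As $\tau$ decreases, the core shrinks and parts merge.
The side of every visible blossom lies within one part.
Since there are fewer than $n$ blossoms,
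\begin{equation}\label{eq:h}
h(uv)\le n\tau\quad\text{if $u$ and $v$ lie in different parts at level $\tau$.}
\end{equation}
The positive values of $s$ and $z$ cut $[0,\infty]$ into at most $n^2$ intervals, each closed on the left.
All levels in one interval have the same visible blossoms and the same edges of slack at most $\tau$.
We say that a level is \emph{known} if we have its core, its nodes, and the set of edges $uv$ inside the core with $s(uv)\le\tau$.

\begin{lemma}\label{lem:level}
Let $K$ be the core at level $\tau$, and let $\mu_K$ be given up to a known error $\varepsilon>0$ with $20n^2\varepsilon\le\tau$.
Then, in $\Oh(n^2\log n)$, we can find a level $\tau'\le20n^2\varepsilon$ and make it known.
\end{lemma}

\begin{proof}
On $K$, the vectors $y$ and $-\mu_K$ differ by a constant.
Using $-\mu_K$ in Lemma~\ref{lem:canon}~ii) with $B=K$ shifts all values $\pi(uv)$ and $z(uv)$ by the same amount.
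This affects neither $s=z-\pi$ nor $\zeta$.
With the approximate values, the shifted $\pi$ and $z$ have error at most $2\varepsilon$.
So we obtain every slack in $K$ and every $\zeta(A)$ with error at most $4\varepsilon$.
Fewer than $n$ sets $A$ receive a positive estimate, and a maximum spanning tree yields them.

There are at most $n^2$ positive estimates in total.
Hence, one of the numbers $\tau'=10i\varepsilon$ with $1\le i\le n^2+1$ has distance more than $4\varepsilon$ from every estimate.
A true value exceeds this $\tau'$ if and only if its estimate does.
As $\tau'\le\tau$, the new core lies in $K$, so this determines the level.
\end{proof}

We now choose the parameters
\[
q:=\lceil n^{1/12}\rceil,\qquad k:=q^8,\qquad b:=q^7 .
\]
We assume that $n$ exceeds a sufficiently large constant, so that in particular $k>2b$.
Draw a uniformly random order of $V$ and call its first $q^2$ vertices \emph{landmarks}.
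For a node $X$ at level $\tau$, let
\[
\Gamma_\tau(X):=\{a\in K\setminus X: s(Xa)\le\tau\}.
\]
Let $a$ be the first vertex of $\Gamma_\tau(X)$, and let $a'$ be the first vertex of $\Gamma_\tau(X)$ outside the node containing $a$.
If both exist and are landmarks, the \emph{label} of $X$ is $(a,a')$ and its \emph{rank} is the position of $a'$ in the order.
Otherwise, its label is $\bot$ and its rank is $q^2$.

\begin{lemma}\label{lem:labels}
With probability at least $1-1/n$, both of the following statements hold.
\begin{enumerate}[i)]
\item At every level $\tau$, every node of rank $i$ has $\Oh((n/i)\log n)$ neighbours in $G_\tau$.
\item As $\tau$ runs from $\infty$ to $0$, it happens $\Oh(n\log^2n)$ times that a node appears, disappears or changes its label.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes and the sets $\Gamma_\tau(X)$ are defined by the canonical dual, so they do not depend on the random order.

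There are at most $n^4$ sets $\Gamma_\tau(X)\setminus Y$ with nodes $X,Y$ at a common level $\tau$.
A set of size $d$ misses the first $j$ vertices with probability at most $e^{-jd/n}$.
So, with probability $1-\Oh(n^{-2})$, each nonempty set of this kind has its first vertex at position at most $10(n/d)\ln n$, where $d$ is its size.
If $X$ has rank $i$, there is a node $Y$ such that $\Gamma_\tau(X)\setminus Y$ has no vertex before position $i$.
Then $X$ has at most $1+10(n/i)\ln n$ neighbours, which proves i).

For ii), consider a fixed decreasing chain of subsets of $V$ and list the vertices in reverse order of their removal.
The first vertex of any set in the chain is a prefix minimum of this list with respect to the random order.
The $j$-th entry is a prefix minimum with probability $1/j$, independently for all $j$.
The number $Z$ of prefix minima therefore satisfies $\mathbb E[2^Z]\le n+1$, and $Z\le6\log_2n$ with probability $1-\Oh(n^{-5})$.

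At most $2n$ sets $X$ are ever nodes, each for one interval of levels.
We apply the bound to the chains $\Gamma_\tau(X)$ and, for every $a\in V$, to the chains obtained from them by removing the part containing $a$.
These are $\Oh(n^2)$ chains.
Thus the first entry of the label of $X$ changes $\Oh(\log n)$ times, and in between the second entry changes $\Oh(\log n)$ times.
\end{proof}

We call the order \emph{regular} if both statements hold.
They cover all levels at once, so the levels that the algorithm visits may depend on the order.

\subsection{A sparse relaxation}\label{sec:model}

The algorithm visits a decreasing sequence of known levels, starting with $\infty$.
At each of them, it has the exact values $\mu_X$ for all nodes $X$.
It maintains disjoint \emph{groups} of nodes and updates them at each new level as follows.
\begin{enumerate}
\item A member leaves its group if it is no longer a node or if its label has changed.
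\item A group that has lost more than $b$ members since its creation is dissolved.
\item As long as $k$ nodes outside all groups share a label other than $\bot$, they form a new group.
\end{enumerate}
A node is \emph{touched} in this update if it is new, has changed its label, or belongs to a group that is dissolved or created.

When a group $Q$ with label $(a,a')$ is created, we take a median $\delta$ of the $k$ numbers $w(Xa')-w(Xa)$ with $X\in Q$.
Each member $X$ receives the \emph{price}
\[
p_X:=\max\{w(Xa),\ w(Xa')-\delta\}.
\]
By~\eqref{eq:sep}, this is an estimate of $\varphi_X$ up to the unknown offset $\varphi_a$, which is common to the group.
The second landmark keeps the estimate from being too low when $X$ later shares a part with the first.

For every two groups $Q,Q'$, we compute the following once, when the later of them is created.
Form the matrix
\[
\rho_{XY}:=w(XY)-p_X-p_Y
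\]
on the members $X\in Q$ and $Y\in Q'$ present at that time, and sort its entries, breaking ties arbitrarily.
Let $\alpha_X$ be the $(b+1)$-th smallest entry in row $X$, and let $\beta_Y$ be the $(b+1)$-th smallest entry in column $Y$.
An entry is a \emph{candidate} if it is among the $b$ smallest of its row and among the $b$ smallest of its column.
The $2b^2$ smallest candidates are \emph{selected}, and $\gamma$ is the value of the next one.
If there is no next candidate, all are selected and $\gamma$ is omitted below.

The relaxation $\Gm$ is a graph on the current nodes with three types of edges.
\begin{enumerate}[i)]
\item If $X$ and $Y$ are members of different groups, they are joined by \emph{virtual} edges with the weights
\begin{equation}\label{eq:virtual}
p_X+p_Y+\alpha_X,\qquad p_X+p_Y+\beta_Y,\qquad p_X+p_Y+\gamma .
\end{equation}
\item If, in addition, $\rho_{XY}$ is selected, they are joined by an edge of weight $w(XY)$.
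\item Any other two nodes $X,Y$ are joined by an edge of weight $w(XY)$ if they were adjacent in $G_\sigma$, where $\sigma$ is the last level at which one of them was touched.
\end{enumerate}
Here, ``any other two nodes'' means two nodes that are not members of different groups.
Edges of types ii) and iii) are \emph{explicit}.
Among parallel edges, only the lightest matters.
An update does not change the edges between untouched nodes.

\begin{lemma}\label{lem:size}
If the order is regular, then $\Gm$ always has $\Oh(n^2q^{-2}\log n)$ explicit edges.
Over all updates, $\Oh(q^5\log^2n)$ groups are created and nodes are touched $\Oh(nq\log^2n)$ times.
\end{lemma}

\begin{proof}
At most $n/(k-b)\le2n/k$ groups exist at a time.
Each dissolved group accounts for more than $b$ of the events in Lemma~\ref{lem:labels}~ii), and no event is counted twice.
So $\Oh((n/b)\log^2n)=\Oh(q^5\log^2n)$ groups are created.
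Creating and dissolving a group causes at most $2k$ touches, and every other touch is an event of Lemma~\ref{lem:labels}~ii).
As $k/b=q$, the bound on touches follows.

There are $\Oh((n/k)^2b^2)=\Oh(n^2q^{-2})$ edges of type ii), and at most $nk=\Oh(n^2q^{-4})$ edges inside groups.
Every other explicit edge has an end $X$ outside all groups.
Let $i$ be the rank of $X$, which has not changed since $X$ was last touched, at level $\sigma$ say.
Each neighbour of $X$ in $\Gm$ contains a neighbour of $X$ in $G_\sigma$.
So $X$ has $\Oh((n/i)\log n)$ neighbours in $\Gm$.

The nodes with label $\bot$ thus contribute $\Oh(n^2q^{-2}\log n)$ edges.
Fewer than $i$ other labels have rank $i$, and each is carried by fewer than $k$ nodes outside all groups.
These nodes contribute
\[
\sum_{i\le q^2}ik\cdot\Oh\bigl((n/i)\log n\bigr)=\Oh(q^2kn\log n)=\Oh(n^2q^{-2}\log n)
\]
edges.
\end{proof}

Next, we bound the error of the relaxation.
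Let $\tau$ be the current level.
We call a level $\sigma\le\tau$ \emph{quiet} if
\begin{enumerate}[a)]
\item in every current group, all but at most $b$ of the $k$ original members are nodes with the group's label at level $\sigma$, and
\item landmarks that lie in different parts at level $\tau$ also do so at level $\sigma$.
\end{enumerate}
The level $\tau$ itself is quiet.
Since the intervals of equivalent levels are closed on the left, there is a smallest quiet level $\tau^*<\infty$.
The algorithm does not know $\tau^*$, which may be arbitrarily far below $\tau$.

\begin{lemma}\label{lem:error}
Every edge of $G_\tau$ occurs in $\Gm$ with at most the same weight, and every node $X$ satisfies
\[
0\le\mu_{G_\tau}(X)-\mu_{\Gm}(X)\le7n^2\tau^* .
\]
\end{lemma}

\begin{proof}
Consider an edge $XY$ of $G_\tau$.
If its ends are not members of different groups, it is an edge of type iii).
Otherwise, either $\rho_{XY}$ is selected, or it is at least one of $\alpha_X,\beta_Y,\gamma$.
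In the latter case, one of the weights~\eqref{eq:virtual} is at most $w(XY)$.
This proves the first claim and the left inequality.

Let $\eta:=n\tau^*$.
We show that every edge $XY$ of $\Gm$ has weight at least $w(XY)-s(XY)-13\eta$.
A matching has at most $n/2$ edges, so the right inequality then follows from Lemma~\ref{lem:contract}.
The claim is clear for explicit edges.
By~\eqref{eq:sep} and $h\ge0$, it remains to show that every virtual edge has weight at least $\varphi_X+\varphi_Y-13\eta$.

We first examine the prices in a group $Q$ with label $(a,a')$.
Call an original member \emph{good} if it is a node with this label at level $\tau^*$.
All but at most $b$ members are good.
For good $X$, equations~\eqref{eq:sep} and~\eqref{eq:h} give
\[
|w(Xa)-\varphi_X-\varphi_a|\le\eta,\qquad |w(Xa')-\varphi_X-\varphi_{a'}|\le\eta .
\]
Since $k>2b$, the median satisfies $|\delta-(\varphi_{a'}-\varphi_a)|\le2\eta$.
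With $e_X:=\varphi_X+\varphi_a-p_X$, we obtain
\begin{equation}\label{eq:good}
|e_X|\le3\eta\quad\text{for good $X$.}
\end{equation}
Now let $X$ be any current member.
The landmarks $a,a'$ lie in different parts at level $\tau$ and hence at level $\tau^*$.
So one of them lies outside the part that contains $X$ at level $\tau^*$.
By~\eqref{eq:sep} and~\eqref{eq:h}, we have $w(Xa)\ge\varphi_X+\varphi_a-\eta$ or $w(Xa')\ge\varphi_X+\varphi_{a'}-\eta$.
In both cases,
\begin{equation}\label{eq:all}
e_X\le3\eta\quad\text{for every current member $X$.}
\end{equation}

Now take two groups $Q,Q'$, and let $\kappa$ be the sum of their offsets $\varphi_a$.
For every row $X$ and column $Y$ of their matrix,
\[
\varphi_X+\varphi_Y=p_X+p_Y+e_X+e_Y-\kappa .
\]
It therefore suffices to show that $\alpha_X$, $\beta_Y$ and $\gamma$ are at least $e_X+e_Y-\kappa-13\eta$ for all current members $X,Y$.

A good member is a part by itself at level $\tau^*$.
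Hence,~\eqref{eq:sep} and~\eqref{eq:h} imply
\begin{equation}\label{eq:rho}
\rho_{X'Y'}\ge e_{X'}+e_{Y'}-\kappa-\eta\quad\text{if $X'$ or $Y'$ is good.}
\end{equation}
One of the $b+1$ smallest entries in row $X$ lies in a good column.
By~\eqref{eq:rho}, \eqref{eq:good} and~\eqref{eq:all},
\[
\alpha_X\ge e_X-\kappa-4\eta\ge e_X+e_Y-\kappa-7\eta .
\]
The same argument applies to $\beta_Y$.
Finally, every row and every column contains at most $b$ candidates.
The rows and columns that are not good thus contain at most $2b^2$ candidates.
So one of the $2b^2+1$ smallest candidates has a good row and a good column, and
\[
\gamma\ge-\kappa-7\eta\ge e_X+e_Y-\kappa-13\eta .\qedhere
\]
\end{proof}

\subsection{Solving the relaxation}

The graph $\Gm$ has few explicit edges, and its virtual edges can be represented compactly.
For two groups $Q,Q'$, each of the three weights in~\eqref{eq:virtual} has the form $f(X)+f'(Y)$.
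We replace all virtual edges of one such form by a \emph{gadget}.

Let $t:=\sqrt k=q^4$, and split each of $Q$ and $Q'$ into at most $t$ batches of at most $t$ members.
For every batch $I$ and every residue $i$ modulo $t$, create two vertices $\mathrm{in}(I,i)$ and $\mathrm{out}(I,i)$.
They are joined by a \emph{link} of weight $0$.
For all batches $I$ of $Q$, all batches $J$ of $Q'$ and all $i$, we further join
\begin{itemize}
\item every $X\in I$ to $\mathrm{in}(I,i)$ with weight $f(X)$,
\item $\mathrm{out}(I,i)$ to $\mathrm{in}(J,i)$ with weight $0$,
\item $\mathrm{out}(J,i)$ to every $Y\in J$ with weight $f'(Y)$.
\end{itemize}
The gadget has $\Oh(k)$ vertices and $\Oh(k^{3/2})$ edges.

Every edge inside the gadget joins an in-vertex to an out-vertex.
So a matching that covers the gadget matches equally many members of $Q$ and $Q'$ into it, and it pays exactly the weight of any pairing of these members by the replaced edges.

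Conversely, let equally many members of $Q$ and $Q'$ be chosen, and list those on each side batch by batch.
Route the $j$-th member of the first list to the $j$-th member of the second, using the residue $j$ modulo $t$.
Members of one batch receive different residues, so the routes are disjoint.
The unused links cover the rest of the gadget.
Thus, using gadgets does not change the values $\mu_{\Gm}(X)$.

\begin{lemma}\label{lem:solve}
We can compute $\mu_{\Gm}$ after every update.
If the order is regular, this takes $\Oh(n^3q^{-1}\log^3n)$ operations in total, plus $\Oh(n^2\log n)$ per update.
\end{lemma}

\begin{proof}
Computing labels, groups, prices and sorted matrices takes $\Oh(n^2\log n)$ per update.
We maintain a graph $D$ together with a state.
It contains one \emph{active copy} of every node, the explicit edges, and the gadgets.
We never delete a vertex of $D$.
An update is carried out in four steps.

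First, we \emph{retire} the copy of every node that is touched or has disappeared, by attaching a new pendant vertex with an edge of weight $0$.
Every matching that covers the pendant vertex uses this edge, so the retired copy is effectively removed.

Second, we add a new copy of every touched node, its explicit edges, and the gadgets of all new groups.
Each new gadget is oriented so that its group $Q'$ is new.

Third, we extend the state.
The new links are matched, while new copies and pendant vertices are unmatched.
New in-vertices get the dual value $-L$, new out-vertices get $L$, and all other new vertices get $-2L$.
Edges inside new gadgets have slack zero.
All other neighbours of new out-vertices are new copies.
So all slacks are nonnegative if $L$ is at least the sum of the absolute values of all weights and old vertex duals.

Fourth, we search until only one vertex is unmatched, and then search once more.
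This is possible because $\Gm$ contains the factor-critical graph $G_\tau$, so $D-X$ has a perfect matching for every active copy $X$.
The minimum weight of such a matching is $\mu_{\Gm}(X)$.
Indeed, if a gadget belongs to a dissolved group, all copies on one of its sides are retired, so it can only be matched internally, at weight $0$.
Hence, Fact~\ref{fact:search} yields $\mu_{\Gm}$.

To keep $D$ sparse, call an edge \emph{obsolete} if it is a non-pendant edge at a retired copy or a non-link edge of a gadget of a dissolved group.
Deleting obsolete edges does not change the minima above.
Before the fourth step, we delete all obsolete edges outside the support, which preserves the state.

Let the order be regular.
Each new group adds $\Oh(n/k)$ gadgets, so $D$ has $\Oh(nq^5\log^2n)$ vertices by Lemma~\ref{lem:size}.
This also bounds the number of links, pendant edges and support edges.
The gadgets of current groups have $\Oh((n/k)^2k^{3/2})=\Oh(n^2q^{-4})$ edges.
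Together with the explicit edges, a search therefore costs $\Oh(n^2q^{-2}\log n)$.
Every touch creates one copy and, later, at most one pendant vertex.
So there are $\Oh(nq\log^2n)$ augmenting searches in total, and one further search per update.
\end{proof}

\subsection{The algorithm}

If $n$ is below a fixed constant, we compute $\mu_V$ by Edmonds' algorithm.
Otherwise, we proceed as follows.
\begin{enumerate}
\item Draw the random order and build $\Gm$ for level $\tau=\infty$.
Here, the nodes are the single vertices and $G_\tau=G$.
\item Compute $\mu_{\Gm}$ by Lemma~\ref{lem:solve}, and apply Lemma~\ref{lem:refine} to $G_\tau$ and $\Gm$.
If $\Delta=0$, go to step~5.
\item We now have $\mu_{G_\tau}$ up to an error $\varepsilon$, and Lemma~\ref{lem:contract} gives $\mu_K$ with the same error.
Use Lemma~\ref{lem:level} to move to a new level $\tau'$.
\item Every new node $X$ is a union of old nodes.
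Contract these, call the algorithm recursively on the resulting complete graph, and obtain $\mu_X$ from Lemma~\ref{lem:contract}.
Set $\tau:=\tau'$, update the groups and $\Gm$, and return to step~2.
\item Lemma~\ref{lem:contract} gives $\mu_K$ exactly.
If $K\ne V$, call the algorithm recursively on $G$ with $K$ contracted, and obtain $\mu_V$ from Lemma~\ref{lem:contract}.
\end{enumerate}

\begin{lemma}\label{lem:rounds}
The algorithm computes $\mu_V$ for every order.
If the order is regular, step~2 is executed $\Oh(q^5\log^2n)$ times, not counting recursive calls.
\end{lemma}

\begin{proof}
Suppose that step~3 is reached.
Lemma~\ref{lem:error} gives $0<\Delta\le7n^2\tau^*$, and so
\[
20n^2\varepsilon\le\frac{20\Delta}{n^3}\le\frac{140\,\tau^*}{n}<\tau^*\le\tau .
\]
Thus Lemma~\ref{lem:level} applies, and the new level $\tau'$ is smaller than $\tau^*$.
It is therefore not quiet.
In particular, it lies in a lower interval of levels than $\tau$, so step~5 is eventually reached.
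The recursive calls are made on smaller complete graphs of odd order, and correctness follows by induction from Lemma~\ref{lem:contract}.

Since $\tau'$ is not quiet, the update dissolves a group, or two landmarks from different parts now share a part.
For a regular order, the former happens $\Oh(q^5\log^2n)$ times by Lemma~\ref{lem:size}.
The latter happens fewer than $q^2$ times, because parts only merge.
\end{proof}

\begin{theorem}\label{thm:mwpm}
A minimum-weight perfect matching in a general graph with $n$ vertices and real weights can be computed with an expected number of $\Oh(n^{35/12}\log^4n)$ operations.
The output is always optimal.
\end{theorem}

\begin{proof}
Pass to the complete graph $G$ of Section~\ref{sec:def}.
For a regular order, Lemmas~\ref{lem:refine}, \ref{lem:level}, \ref{lem:solve} and~\ref{lem:rounds} bound the work outside recursive calls by
\[
\Oh\bigl(n^3q^{-1}\log^3n+q^5\log^2n\cdot n^{5/2}\log^2n\bigr)=\Oh(n^{35/12}\log^4n).
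\]
If this budget is exceeded, we stop and compute $\mu_V$ in $\Oh(n^3)$ by Fact~\ref{fact:search}.
By Lemma~\ref{lem:labels}, this adds $\Oh(n^2)$ in expectation.

Let $n_1,n_2,\dots$ be the sizes of the recursive instances, each of which uses fresh randomness.
A call in step~4 merges $n_j\ge3$ nodes into one small blossom.
So $n_j\le n/2$, the numbers $n_j-1$ sum to at most $n$, and these sizes sum to at most $3n/2$.
The call in step~5 has size at most $(n+1)/2$, because $K$ is large.
For large $n$, we get
\[
\sum_jn_j^{35/12}\le(2n+1)\Bigl(\frac{n+1}{2}\Bigr)^{23/12}\le0.6\,n^{35/12}.
\]
By induction, the recursion increases the expected work by a constant factor only.

Finally, let $v$ be the vertex added in Section~\ref{sec:def}, and compute the canonical dual from $\mu_V$.
By~\eqref{eq:gap}, a perfect matching of $G-v$ is optimal if and only if~\eqref{eq:pen} vanishes for this dual.
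This remains true if every positive penalty is replaced by $1$.
As in Lemma~\ref{lem:refine}, we obtain an instance with integer weights of absolute value $\Oh(n)$, and Fact~\ref{fact:dps} solves it in $\Oh(n^{5/2}\log n)$.
\end{proof}

\begin{theorem}\label{thm:rmp}
For every real-valued scoring function, an optimal solution of RMP with $R$ single and double rooms can be computed with an expected number of $\Oh(n^{35/12}\log^4n)$ operations, where $n=2R$.
\end{theorem}

\begin{proof}
The reduction in Section~\ref{sec:def} takes $\Oh(n^2)$ operations and yields a graph on $n$ vertices, to which we apply Theorem~\ref{thm:mwpm}.
\end{proof}

In~\cite{BBE}, the sum of the optimal RMP values over a horizon of $T$ days serves as a tight lower bound for the compatibility objective of the full assignment problem.
By Theorem~\ref{thm:rmp}, this bound can be computed with $\Oh(Tn^{35/12}\log^4n)$ operations in expectation.

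\section{Conclusion}\label{sec:concl}

We showed that optimal roommates on a ward with single and double rooms can be found with a truly subcubic expected number of operations, however compatibility is scored.
The main insight is that a sparse relaxation predicts the optimal dual solution down to the next substantial change in its structure, no matter how many orders of magnitude away that change is.

The result is asymptotic, and for wards of realistic size the cubic algorithm remains the practical choice.
Unlike that algorithm, ours is randomized.
Randomness enters only through Lemma~\ref{lem:labels}, and it is open whether it can be removed.
The exponent $35/12$ balances the searches in the relaxation against the calls of the scaling algorithm, and we have no reason to believe that it is optimal.
It would be interesting to know whether $n^{2+o(1)}$ operations suffice for arbitrary real scores.

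\begin{thebibliography}{99}
\bibitem{BBE0} T.~Brandt, C.~B\"using, F.~Engelhardt. Structural insights about assigning single rooms in the patient-to-room assignment problem and an IP-based solution method. arXiv:2401.00221.
\bibitem{BBE} T.~Brandt, C.~B\"using, F.~Engelhardt. Combinatorial and computational insights about patient-to-room assignment under consideration of roommate compatibility. arXiv:2503.01021, 2025.
\bibitem{Clos} C.~Clos. A study of non-blocking switching networks. \emph{Bell Syst. Tech. J.} 32:406--424, 1953.
\bibitem{Coh} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.} 55:441--453, 1997.
\bibitem{CGS} M.~Cygan, H.~N.~Gabow, P.~Sankowski. Algorithmic applications of Baur--Strassen's theorem: shortest cycles, diameter, and matchings. \emph{J. ACM} 62(4), 2015.
\bibitem{Dem} P.~Demeester, W.~Souffriau, P.~De Causmaecker, G.~Vanden Berghe. A hybrid tabu search algorithm for automatically assigning patients to beds. \emph{Artif. Intell. Med.} 48:61--70, 2010.
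\bibitem{DPS} R.~Duan, S.~Pettie, H.-H.~Su. Scaling algorithms for weighted matching in general graphs. \emph{ACM Trans. Algorithms} 14(1), 2018. arXiv:1411.1919.
\bibitem{Edm} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards} 69B:125--130, 1965.
\bibitem{FM} T.~Feder, R.~Motwani. Clique partitions, graph compression and speeding-up algorithms. \emph{J. Comput. Syst. Sci.} 51:261--272, 1995.
\bibitem{Fin} J.~T.~Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. \emph{Proc. STOC}, 2024.
\bibitem{Gab74} H.~N.~Gabow. \emph{Implementation of algorithms for maximum matching on nonbipartite graphs}. PhD thesis, Stanford University, 1974.
\bibitem{Gab18} H.~N.~Gabow. Data structures for weighted matching and extensions to $b$-matching and $f$-factors. \emph{ACM Trans. Algorithms} 14(3), 2018.
\bibitem{GT} H.~N.~Gabow, R.~E.~Tarjan. Faster scaling algorithms for general graph-matching problems. \emph{J. ACM} 38:815--853, 1991.
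\bibitem{Law} E.~L.~Lawler. \emph{Combinatorial Optimization: Networks and Matroids}. Holt, Rinehart and Winston, 1976.
\bibitem{LLZ} G.~Z.~Li, J.~Li, J.~Zhang. Maximum cardinality matching in $n^{2+o(1)}$ time. arXiv:2610.40591, 2026.
\bibitem{MIG} K.~Mirsohi, S.~Irani, M.~T.~Goodrich. A quantum scaling algorithm for maximum-weight perfect matching in general graphs. arXiv:2609.39457, 2026.
\bibitem{OAI} OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.
\bibitem{Orl} J.~B.~Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Oper. Res.} 41:338--350, 1993.
\bibitem{Tar} \'E.~Tardos. A strongly polynomial minimum cost circulation algorithm. \emph{Combinatorica} 5:247--255, 1985.
\bibitem{Web} G.~M.~Weber. Sensitivity analysis of optimal matchings. \emph{Networks} 11:41--56, 1981.
\end{thebibliography}
\end{document}
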